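\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lemma}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Thm]{Remark}
\newtheorem{Example}[Thm]{Example}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\sV}{\mathscr{V}}
\newcommand{\sY}{\mathscr{Y}}
\newcommand{\sT}{\mathscr{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hkappa}{\hat{\kappa}}
\newcommand{\RG}{(\mathrm{R}_\Gamma)}
\newcommand{\ip}{\tfrac{1}{p}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\numberwithin{equation}{section}

\begin{document}

\title{The Term Structure of the Opportunity Process and Sharp Bounds for Optimal Consumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
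We ask what the terminal wealth problems for all horizons reveal about the problem with intermediate consumption. For power utility with deterministic discounting, in an arbitrage-free semimartingale market with finite value, we show that the opportunity process for consumption lies between a Lebesgue and a Lorentz functional of the opportunity processes for terminal wealth. The first of these is the classical formula for complete markets. A reverse H\"older inequality shrinks the interval in an explicit way. In both cases, every interior point is attained at time zero by a model with one stock. We deduce sharp bounds for the error of the complete-market consumption rule, and we find a single deflator which is dual optimal for all horizons up to a sharp factor.
\end{abstract}

{\small
\noindent\emph{Keywords:} power utility, consumption, opportunity process, incomplete market, Lorentz norm, reverse H\"older inequality.

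\noindent\emph{AMS Subject Classification:} 91G10, 93E20, 60G44.}

\section{Introduction}

We study an agent with utility $\ip x^p$, where $p<1$ and $p\neq0$, in an arbitrage-free semimartingale market with zero interest. Utility is derived either from terminal wealth or from consumption over time, and we assume that the value is finite. In both problems the value process is a power of the wealth times the \emph{opportunity process}, whose theory is developed in Nutz~\cite{Nutz} for the two cases side by side. The problem for terminal wealth can be solved explicitly in many incomplete models, while the one with consumption usually cannot. Our question is how much of the second is determined by the first.

Let $L$ be the opportunity process with consumption on $[0,T]$ and let $\ell_t(s)$ be the one for terminal wealth at the horizon $s$. We call $s\mapsto\ell_t(s)$ the \emph{term structure} at time $t$. If the market is complete and discounting is deterministic, then $L_t$ equals
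\begin{equation}\label{eq:Leb}
 \Big(\int_{[t,T]}\ell_t(s)^\beta\,m(ds)\Big)^{1/\beta},\qquad \beta=\frac1{1-p},
\end{equation}
where the measure $m$ describes the time preferences; see Wachter~\cite{Wachter} and Liu~\cite{Liu}. The reason is that each consumption date can be financed from a separate account. It is known that such decompositions break down in incomplete markets (\cite{Liu}, Stoikov and Zariphopoulou~\cite{SZ}), but the size of the error does not seem to have been determined.

We prove that in any market, for deterministic discounting, $L_t$ lies between~\eqref{eq:Leb} and the Lorentz functional
\begin{equation}\label{eq:Lor}
 \int_0^\infty m\{s\in[t,T]:\,\ell_t(s)>y\}^{1/\beta}\,dy .
\end{equation}
Nothing more can be said: for every possible term structure $\ell_0$, each interior point of this interval is the value of $L_0$ in some model. We also find the exact interval, up to one endpoint, when the market satisfies the reverse H\"older inequality of~\cite{Nutz} with a given constant.

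These results have quantitative consequences. An agent who uses separate accounts needs at most
\[
 1+(1-p)^{1/p}\,\big|\log \ell_0(T)^\beta\big|
\]
times the capital of an optimal agent to do equally well. Without discounting and for $p\in(0,1)$, the worst case over all markets is exactly $1+(1-p)^{1/p}\log(1+T)$. Under the reverse H\"older inequality there is a sharp bound which is independent of the horizon and the discounting. A power of the same factor bounds the error of the complete-market consumption rule.

The closest earlier results are two-sided estimates for the value of the consumption problem. Those in~\cite{Nutz} hold for semimartingales and come from the no-trade strategy and the reverse H\"older constant. For diffusion models with infinite horizon, Guasoni and Wang~\cite{GW} obtain bounds from fictitious complete markets, and Gutekunst, Herdegen and Hobson~\cite{GHH} from the myopic consumption rate. Abi Jaber et al.~\cite{AGHH} carry the underlying method of sub- and supersolutions over to continuous non-Markovian models. These three works build their bounds from the coefficients of the model. Ours use only the values of the terminal wealth problems, allow for jumps, and are optimal given that information.

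Section~\ref{se:setup} fixes the setting and recalls what we need from~\cite{Nutz}. The bounds are proved in Section~\ref{se:bounds}, and Section~\ref{se:extremal} constructs the markets which fill the interval. Section~\ref{se:appl} treats the optimal consumption, markets with bounded price of risk, and the infinite horizon. In Section~\ref{se:dual} we construct a deflator which serves all horizons at once. An appendix contains two standard arguments about the dual domain.

\section{The Optimization Problems}\label{se:setup}

\paragraph{Financial Market.} Let $T\in(0,\infty)$. A market consists of a filtered probability space with the usual conditions and trivial $\cF_0$, a bank account with zero interest, and finitely many stocks whose prices form a strictly positive semimartingale $S$. We write $\sV$ for the set of strictly positive wealth processes $V=1+\int H\,dS$.

\paragraph{Consumption and Preferences.} A pair $(H,c)$, with $c\geq0$ optional, is admissible if $X=1+\int H\,dS-\int c\,ds$ is strictly positive and $c_T=X_T$. Let $\mu^\circ(ds)=ds+\delta_T(ds)$. We fix $p\in(-\infty,0)\cup(0,1)$ and a \emph{deterministic} c\`adl\`ag function $D$ with $\inf D>0$. The agent maximizes $E[\int\ip D_sc_s^p\,\mu^\circ(ds)]$. We set
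\[
 \beta:=\frac1{1-p},\qquad q:=\frac p{p-1},\qquad m(ds):=D_s^\beta\,\mu^\circ(ds).
\]
Many inequalities below carry the factor $\ip$ on both sides, so that they cover both signs of $p$. For instance, Jensen's inequality shows that for $m(I)>0$,
\begin{equation}\label{eq:Jensen}
 \ip\int_I Dc^p\,d\mu^\circ\leq \ip\, m(I)^{1-p}\Big(\int_I c\,d\mu^\circ\Big)^p,
\end{equation}
with equality if $c$ is proportional to $D^\beta$.

Our \textbf{standing assumptions} are that $S$ has an equivalent $\sigma$-martingale measure and that $\sup_{V\in\sV}\ip E[V_T^p]<\infty$. Since $\int c\,d\mu^\circ$ is the terminal value of an element of $\sV$, it follows from~\eqref{eq:Jensen} that the consumption problem also has a finite value.

\paragraph{Opportunity Processes.} By~\cite[Proposition~3.1]{Nutz} there is a process $L$ such that for any admissible pair, with wealth $X$,
\[
 \ip L_tX_t^p=\esssup_{\tilde c}\,E\Big[\int_{[t,T]}\ip D_s\tilde c_s^{\,p}\,\mu^\circ(ds)\Big|\cF_t\Big],
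\]
where the supremum runs over the admissible continuations after $t$. For $t\leq s\leq T$, the opportunity process for terminal wealth at $s$ is given by
\begin{equation}\label{eq:ell}
 \ip\ell_t(s)=\esssup_{V\in\sV}\,\ip E[(V_s/V_t)^p|\cF_t].
\end{equation}
It does not depend on $D$. Let $\sY$ be the set of \emph{deflators}: c\`adl\`ag processes $Y\geq0$ with $Y_0\leq1$ such that $YV$ is a supermartingale for all $V\in\sV$. For $Y\in\sY$ we write
\[
 h_Y(s):=\ip E[Y_s^q].
\]
The following facts are taken from~\cite[\S\S\,2--5]{Nutz} and rest on the existence results of~\cite{KZ,KS}.

\begin{Prop}\label{pr:known}
The processes $L$ and $\ell(s)$ are finite and strictly positive.
\begin{enumerate}
\item For each $s$ there is an optimal $V^s\in\sV$, and it attains the supremum in~\eqref{eq:ell} for every $t\leq s$.
\item The consumption problem has a solution. The optimal propensity to consume $\hkappa=\hat c/\widehat X$ satisfies $\hkappa=(D/L)^\beta$.
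\item We have $\ip L_0^\beta=\min_{Y\in\sY}\int h_Y\,dm$ and $\ip\ell_0(s)^\beta=\min_{Y\in\sY}h_Y(s)$.
\end{enumerate}
\end{Prop}

\paragraph{Reverse H\"older Inequality.} Let $\Gamma\in(1,\infty]$ if $p\in(0,1)$, and let $\Gamma\in[0,1)$ if $p<0$. We always write $K:=\Gamma^{1-p}$ and consider the condition
\begin{equation}\tag{$\mathrm{R}_\Gamma$}
 \ell_t(T)\text{ lies between $1$ and $K$, for all }t\in[0,T].
\end{equation}
It holds in every market if $\Gamma\in\{0,\infty\}$; we call these values \emph{trivial}. Otherwise, by~\cite[Propositions~4.3--4.5]{Nutz}, it states that some strictly positive deflator satisfies the inequality $\mathrm{R}_q(P)$ without consumption, with constant $\Gamma$. That is, $E[(Y_T/Y_t)^q|\cF_t]\leq\Gamma$ if $q<0$, and the reverse if $q\in(0,1)$. If $S$ is continuous and its mean-variance tradeoff process $\chi$ is bounded by a constant $\bar\chi>0$, one can take $\Gamma=\exp(\frac12q(q-1)\bar\chi)$; see~\cite[Example~4.6]{Nutz}.

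\section{The Term Structure}\label{se:bounds}

We begin with the two properties of $\ell$ on which the bounds rest.

\begin{Lemma}\label{le:ell}
Let $t\leq u\leq s$. Then $\ell_t(t)=1$ and $\ip\ell_t(u)\leq\ip\ell_t(s)$. Moreover,
\begin{equation}\label{eq:DPP}
 \ip E\big[(V_u/V_t)^p\,\ell_u(s)\big|\cF_t\big]\leq\ip\ell_t(s),\qquad V\in\sV .
\end{equation}
\end{Lemma}

\begin{proof}
Following $V$ until $u$ and then switching to $V^s$ yields an element of $\sV$. This proves~\eqref{eq:DPP}. Switching to the bank account instead gives the monotonicity.
\end{proof}

For fixed $t$ we use a version of $\ell_t(\cdot)$ which is monotone and has the given values at $t$, at $T$ and at the rationals. It will be integrated only against measures without atoms on $[t,T)$, so the choice is immaterial. Let $\sT_t^\Gamma$ be the set of functions $f:[t,T]\to(0,\infty)$ with values between $1$ and $K$ such that $f(t)=1$ and $\ip f$ is nondecreasing. Under $\RG$ we have $\ell_t\in\sT_t^\Gamma$.

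We define two functionals,
\[
 \|f\|_t:=\Big(\int_{[t,T]}f^\beta\,dm\Big)^{1-p},\qquad \Lambda_t^\Gamma(f):=\int_{[t,T]}f\,d\lambda_t^\Gamma .
\]
Here $\lambda_t^\Gamma$ is the positive measure on $[t,T]$ with
\begin{equation}\label{eq:lambda}
 \lambda_t^\Gamma[s,T]=\frac{\big(m[t,s)+\Gamma\, m[s,T]\big)^{1-p}-m[t,T]^{1-p}}{K-1},
\end{equation}
and for $\Gamma=\infty$ we take the limit $\lambda_t^\infty[s,T]=m[s,T]^{1-p}$. For $\Gamma<\infty$, the linear functional $\Lambda_t^\Gamma$ agrees with $\|\cdot\|_t$ on positive constants and on the step functions $1+(K-1)1_{[s,T]}$.

If $\Gamma$ is trivial, each level set $I=\{f>y\}$ of $f\in\sT_t^\Gamma$ satisfies $\lambda_t^\Gamma(I)=m(I)^{1-p}$. Indeed, $I$ is a final segment of $[t,T]$ for $p>0$ and an initial segment for $p<0$. Hence
\begin{equation}\label{eq:Lorentz}
 \Lambda_t^\Gamma(f)=\int_0^\infty m\{f>y\}^{1-p}\,dy\qquad\text{for trivial }\Gamma.
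\end{equation}
This is the functional of Lorentz~\cite{Lorentz} with indices $(\beta,1)$. Our main result therefore contains the bound~\eqref{eq:Lor}.

\begin{Thm}\label{th:main}
Under $\RG$, where $\Gamma$ may be trivial, we have for each $t\in[0,T]$
\[
 \ip\|\ell_t\|_t\;\leq\;\ip L_t\;\leq\;\ip\Lambda_t^\Gamma(\ell_t)\qquad P\text{-a.s.}
\]
\end{Thm}

The first inequality is the easy one: it says that separate accounts are feasible. For the second we cannot apply~\eqref{eq:DPP} directly, because consumption adds a nonlinear term to the dynamic programming equation. We shall dominate this term by a linear functional of the whole term structure, and show that the functional reproduces itself under backward induction.

Let $m_0,\dots,m_n\geq0$. For $i\leq n$ and $i\leq j\leq n+1$, the discrete analogue of~\eqref{eq:lambda} is
\[
 b_{ij}:=\frac{\big(\sum_{k=i}^{j-1}m_k+\Gamma\sum_{k=j}^nm_k\big)^{1-p}-\big(\sum_{k=i}^nm_k\big)^{1-p}}{K-1},
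\]
again understood as a limit if $\Gamma=\infty$. We set
\[
 B_i(f):=\sum_{j=i}^n(b_{ij}-b_{i,j+1})f_j .
\]
The coefficients of $B_i$ are nonnegative, as $\Gamma-1$ and $K-1$ have the same sign.

\begin{Lemma}\label{le:simplex}
Let $i<n$. Suppose that $f=(f_i,\dots,f_n)$ has finite entries between $1$ and $K$, that $f_i=1$, and that $\ip f_j$ is nondecreasing in $j$. Then
\begin{equation}\label{eq:simplex}
 \ip\big(m_i+B_{i+1}(f)^\beta\big)^{1-p}\leq\ip B_i(f).
\end{equation}
\end{Lemma}

\begin{proof}
By passing to the limit we may assume $\Gamma<\infty$. For $i<j\leq n+1$, let $e^j$ have the entries $1$ before the index $j$ and $K$ from $j$ on. For $k\in\{i,i+1\}$,
\[
 B_k(e^j)=b_{kk}+(K-1)b_{kj}=\Big(\sum_{l=k}^nm_l\,(e^j_l)^\beta\Big)^{1-p}.
\]
Since $e^j_i=1$, equality holds in~\eqref{eq:simplex} for $f=e^j$. A general $f$ is the convex combination of the $e^j$ with weights $(f_j-f_{j-1})/(K-1)$, where $f_{n+1}:=K$. The function $x\mapsto\ip(m_i+x^\beta)^{1/\beta}$ is convex on $[0,\infty)$, both for $\beta>1$ and for $\beta<1$. Thus the left-hand side of~\eqref{eq:simplex} is convex in $f$, while the right-hand side is linear.
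\end{proof}

Bounding a convex function on a simplex by its linear interpolation is the device behind the Edmundson--Madansky inequality~\cite{Madansky}.

\begin{proof}[Proof of Theorem~\ref{th:main}]
The case $t=T$ is clear. Let $t=t_0<\dots<t_n=T$ be a partition whose interior points are rational.

(a) Set $m_i':=m[t_i,t_{i+1})$ for $i<n$ and $m_n':=m\{T\}$. At time $t$, split one unit of wealth into parts $w_i$ proportional to $m_i'\,\ell_t(t_i)^\beta$. Invest the $i$th part in $V^{t_i}$ until $t_i$ and then move it to the bank account. Spend it on $[t_i,t_{i+1})$ at a rate proportional to $D^\beta$, or at $T$ if $i=n$. This plan is admissible. By the equality case of~\eqref{eq:Jensen},
\[
 \ip L_t\geq\ip\sum_{i=0}^n(m_i')^{1-p}w_i^p\,\ell_t(t_i)=\ip\Big(\sum_{i=0}^n m_i'\,\ell_t(t_i)^\beta\Big)^{1-p}.
\]
The first inequality follows as the mesh tends to zero.

(b) Fix an admissible pair $(H,c)$ with wealth $X$. For $1\leq i\leq n$, let
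\[
 I_i:=(t_{i-1},t_i],\quad m_i:=m(I_i),\quad \bar c_i:=\int_{I_i}c\,d\mu^\circ,\quad \bar X_i:=X_{t_i}+\int_{t_{i-1}}^{t_i}c_s\,ds .
\]
We also put $m_0=\bar c_0=0$ and $\bar X_0=X_t$, and read $m_0^{1-p}\bar c_0^{\,p}$ as zero. Then $\bar X_n=\bar c_n$, and $\bar X_i=\bar c_i+X_{t_i}$ for $i<n$. Moreover, $\bar X_{i+1}/X_{t_i}=V_{t_{i+1}}/V_{t_i}$ for the process $V\in\sV$ which holds $H/X_{t_i}$ shares on $I_{i+1}$ and none otherwise. With $\ell^i:=(\ell_{t_i}(t_j))_{j\geq i}$, we claim that
\begin{equation}\label{eq:induction}
 J_i:=\ip E\Big[\sum_{j\geq i}m_j^{1-p}\,\bar c_j^{\,p}\Big|\cF_{t_i}\Big]\leq\ip\bar X_i^p\,B_i(\ell^i).
\end{equation}
All terms have the sign of $p$, so the conditional expectations are well defined.

For $i=n$ we have equality. Suppose that~\eqref{eq:induction} holds for $i+1$. As $B_{i+1}$ has nonnegative coefficients, we can apply~\eqref{eq:DPP} to each horizon $t_j$ separately and obtain $E[J_{i+1}|\cF_{t_i}]\leq\ip X_{t_i}^pB_{i+1}(\ell^i)$. Jensen's inequality for two terms and Lemma~\ref{le:simplex} now give
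\begin{align*}
 J_i&\leq\ip\Big(m_i^{1-p}\,\bar c_i^{\,p}+B_{i+1}(\ell^i)\,X_{t_i}^p\Big)\\
 &\leq\ip\big(m_i+B_{i+1}(\ell^i)^\beta\big)^{1-p}\bar X_i^p\;\leq\;\ip\bar X_i^p\,B_i(\ell^i).
\end{align*}
This proves the claim.

By~\eqref{eq:Jensen}, $J_0$ dominates the conditional expected utility of $c$ on $[t,T]$. As the pair was arbitrary,
\[
 \ip L_t\leq\ip B_0(\ell^0)=\ip\sum_{j=1}^n\lambda_t^\Gamma(I_j)\,\ell_t(t_j).
\]
The function $\ell_t$ is bounded and monotone, and the only atom of $\lambda_t^\Gamma$ is at $T$. Hence the sums converge to $\Lambda_t^\Gamma(\ell_t)$ as the mesh tends to zero.
\end{proof}

\begin{Remark}
(i) By Proposition~\ref{pr:known}(iii), $L_0=\|\ell_0\|_0$ if and only if one deflator minimizes $h_Y(s)$ for $m$-a.e.\ horizon $s$. This recovers~\eqref{eq:Leb} for complete markets.

(ii) Some random weights can be allowed. Let the utility be $\ip D_sG_sx^p$, where $G$ is bounded away from zero and infinity and $\ip G$ is a c\`adl\`ag submartingale. For example, $G=\exp(p\int r\,ds)$ accounts for a bounded interest rate $r\geq0$. If we insert the factor $G_s/G_t$ in~\eqref{eq:ell}, then Theorem~\ref{th:main} holds for $L/G$. To see this, multiply each power of wealth or consumption at $t_i$ by $G_{t_i}$. The submartingale property gives the monotonicity in Lemma~\ref{le:ell}. It also allows us to replace $G_s$ by $G_{t_i}$, for $s\geq t_i$ in step~(a) and for $s\leq t_i$ in step~(b), each time with the required inequality.
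\end{Remark}

\section{Extremal Markets}\label{se:extremal}

In any market satisfying $\RG$, the function $\ell_0$ belongs to $\sT_0^\Gamma$ and is right-continuous (Lemma~\ref{le:rc}). We now show that Theorem~\ref{th:main} is the only further restriction on the pair $(\ell_0,L_0)$, except possibly at one endpoint.

We use a Black--Scholes model run with an independent clock, whose future is announced to the agent at a time $\eps$. Models with conditionally independent increments were used by Kallsen and Muhle-Karbe~\cite{KMK}. That early resolution of uncertainty is valuable to a consumer is a classical observation, see Spence and Zeckhauser~\cite{Spence}.

\begin{Lemma}\label{le:model}
Let $\eps\in(0,T]$ and let $A$ be a c\`adl\`ag process, uniformly bounded away from zero and infinity. Suppose that $A_0=1$, that $\ip A$ is nondecreasing, and that $A$ is deterministic on $[0,\eps]$. Then there is a market with one stock in which $\ell_t(s)=E[A_s|\cF_t]/A_t$ and
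\begin{equation}\label{eq:modelL}
 L_0^\beta=\int_{[0,\eps)}A^\beta\,dm+\big(E\|A\|_\eps\big)^\beta .
\end{equation}
The path of $A$ is independent of $\cF_t$ for $t<\eps$ and $\cF_t$-measurable for $t\geq\eps$. If $A$ is continuous, so is the stock, and its mean-variance tradeoff is $\chi=2|\log A|/|q|$.
\end{Lemma}

\begin{proof}
Let $W$ be a Brownian motion independent of $A$, and define
\[
 \tau:=\frac{2\log A}{p(1-p)},\qquad S:=\exp\big(W_\tau+(\tfrac12-p)\tau\big).
\]
The process $\tau$ is nondecreasing. We use the usual augmentation of the filtration generated by $S$ and, from time $\eps$ on, by the entire path of $A$. Then $\cF_0$ is trivial by Blumenthal's law. If $A$ is continuous, $dS/S=dW_\tau+(1-p)\,d\tau$, which gives $\chi=(1-p)^2\tau$ as stated.

Conditionally on $A$, the process $\log S$ has independent Gaussian increments, and a direct calculation shows that $Z:=S^{p-1}/A$ and $ZS=S^p/A$ are martingales. Let $\xi$ be a function of $A$, bounded away from zero and infinity. Put $N:=1$ on $[0,\eps)$ and $N:=\xi/E\xi$ on $[\eps,T]$. Then $Y:=NZ$ satisfies
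\[
 Y_t=E[\xi Z_T|\cF_t]/E\xi,\qquad Y_tS_t=E[\xi Z_TS_T|\cF_t]/E\xi .
\]
So $Y$ is the density process of an equivalent martingale measure.

First choose $\xi=A_s$. Then $Y_s=S_s^{p-1}/EA_s$. For $V\in\sV$, concavity yields
\[
 \ip E[V_s^p]-\ip E[S_s^p]\leq E[S_s^{p-1}(V_s-S_s)]\leq0 .
\]
Thus the standing assumptions hold and $S$ is optimal for each horizon $s$. It follows that $\ell_t(s)=E[(S_s/S_t)^p|\cF_t]=E[A_s|\cF_t]/A_t$.

Next choose $\xi=\|A\|_\eps$ and denote the right-hand side of~\eqref{eq:modelL} by $\eta$. The adapted process $k:=(DA/N)^\beta/\eta$ satisfies $\int k\,d\mu^\circ=1$ on every path. Hence $c:=kS$ is admissible: it is financed by buying one share and selling it off at the rate $k$. We have
\[
 Dc^{p-1}=\eta^{1-p}\,Y,\qquad E\int Yc\,d\mu^\circ=E[Y_TS_T]=1 .
\]
Every admissible $\tilde c$ satisfies $E\int Y\tilde c\,d\mu^\circ\leq1$, so $c$ is optimal by concavity. Finally, $L_0=E\int Dc^p\,d\mu^\circ=\eta^{1-p}$.
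\end{proof}

\begin{Thm}\label{th:range}
Let $f\in\sT_0^\Gamma$ be right-continuous, where $\Gamma$ may be trivial. Let $x$ be equal to $\|f\|_0$ or lie strictly between $\|f\|_0$ and $\Lambda_0^\Gamma(f)$. Then there is a market with one stock which satisfies $\RG$ and has
\[
 \ell_0=f,\qquad L_0=x .
\]
If $f$ is continuous, the stock can be chosen continuous.
\end{Thm}

\begin{proof}
If $\Gamma$ is trivial, then $f\in\sT_0^{\Gamma'}$ for nontrivial $\Gamma'$ near $\Gamma$, and $\Lambda_0^{\Gamma'}(f)\to\Lambda_0^\Gamma(f)$ as $\Gamma'\to\Gamma$. So we may assume that $\Gamma$ is nontrivial. For $\eps\in(0,T]$, the function
\[
 F(s):=\frac{f(s\vee\eps)/f(\eps)-1}{K-1}
\]
is nondecreasing, right-continuous and $[0,1]$-valued, and it vanishes on $[0,\eps]$. With $\omega$ uniformly distributed on $(0,1)$, define
\[
 A_s:=f(s\wedge\eps)\big(1+(K-1)1_{\{\omega\leq F(s)\}}\big).
\]
Then $EA=f$, so the market of Lemma~\ref{le:model} has $\ell_0=f$. It satisfies $\RG$ because $\ell_t(T)=f(T)/f(t)$ for $t<\eps$ and $\ell_t(T)\in\{1,K\}$ for $t\geq\eps$.

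On $[\eps,T]$, each path of $A$ is constant or a multiple of a step function $1+(K-1)1_{[s,T]}$. Therefore $\|A\|_\eps=\Lambda_\eps^\Gamma(A)$. As $\Lambda_\eps^\Gamma$ is linear, \eqref{eq:modelL} becomes
\[
 L_0^\beta=\int_{[0,\eps)}f^\beta\,dm+\Lambda_\eps^\Gamma(f)^\beta .
\]
By~\eqref{eq:lambda}, the right-hand side is continuous in $\eps\in[0,T]$. It equals $\|f\|_0^\beta$ at $\eps=T$ and $\Lambda_0^\Gamma(f)^\beta$ at $\eps=0$. The first claim follows by the intermediate value theorem.

If $f$ is continuous, replace $1_{\{\omega\leq F(s)\}}$ by $(nF(s)-\lfloor n\omega\rfloor)^+\wedge1$. This process is continuous and nondecreasing, takes values in $[0,1]$, and has mean $F(s)$. So we still have $\ell_0=f$ and $\RG$. For fixed $\eps$, the resulting value of $L_0$ converges to the previous one as $n\to\infty$, by bounded convergence. For fixed $n$, it is continuous in $\eps$ and equals $\|f\|_0$ at $\eps=T$. Hence $x$ is again attained.
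\end{proof}

The markets of this proof do not depend on $D$, and in each of them all our agents are fully invested in the stock. The failure of~\eqref{eq:Leb} is thus unrelated to hedging demands. It arises because the agent learns when good opportunities will occur, cannot insure against this news, and adjusts the consumption.

\section{Applications}\label{se:appl}

\subsection{Optimal Consumption and the Cost of Separate Accounts}

Define
\[
 \rho_t:=\big(L_t/\|\ell_t\|_t\big)^{1/p}\geq1,\qquad \kappa_t^\circ:=D_t^\beta\Big/\int_{[t,T]}\ell_t^\beta\,dm .
\]
By step~(a) in the proof of Theorem~\ref{th:main}, $\rho_t$ is the factor by which the capital must be raised to compensate for the use of separate accounts. (For complete markets, such accounts are the ``lockboxes'' of Sharpe, Scott and Watson~\cite{SSW}.) The process $\kappa^\circ$ is the complete-market consumption rule, and Proposition~\ref{pr:known}(ii) gives
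\begin{equation}\label{eq:kappa}
 \hkappa_t=\rho_t^{\,q}\,\kappa_t^\circ .
\end{equation}
In particular, $\kappa^\circ$ is at least the optimal propensity if $p>0$ and at most that propensity if $p<0$. For $D\equiv1$, this refines the threshold $(1+T-t)^{-1}$ of~\cite[Proposition~5.4]{Nutz}, because $\ip\ell\geq\ip$. To bound the error we use the constants
\[
 a_p:=(1-p)^{1/p}\in(0,1),\qquad
 C_p(\Gamma):=\frac{\log\Gamma}{\Gamma-1}\left(\frac{(1-p)(\Gamma-1)}{\Gamma^{1-p}-1}\right)^{1/p}.
\]

\begin{Thm}\label{th:cost}
The following bounds hold.
\begin{enumerate}
\item In every market, $\rho_t\leq1+a_p\,|\log\ell_t(T)^\beta|$.
\item Under $\RG$ with nontrivial $\Gamma$, we have $\rho_t\leq C_p(\Gamma)$.
\item If $p\in(0,1)$, then $\rho_t\leq1+a_p\log\big(m[t,T]/m\{T\}\big)$ in every market.
\end{enumerate}
They are sharp at $t=0$ in the following sense, where $r:=m\{T\}/m[0,T]$. For a given value of $\ell_0(T)$, the bound~(i) is the supremum of $\rho_0$ over all markets with this value, provided that $r$ is small enough. The supremum over all markets satisfying $\RG$ tends to $C_p(\Gamma)$ as $r\to0$. The bound~(iii) is the supremum over all markets, for every $D$ and $T$. For $p<0$, that last supremum is infinite.
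\end{Thm}

\begin{proof}
H\"older's inequality, or its reverse form if $p<0$, states that for $f\geq0$ and $g>0$ on any measure space,
\begin{equation}\label{eq:Holder}
 \Big(\int fg\Big)^{1/p}\leq\Big(\int f^\beta\Big)^{(1-p)/p}\int g^{1/p},
\end{equation}
with equality if $f^\beta$ is proportional to $g^{1/p}$. Let $M:=m[t,T]$.

(i) Let $u\leq v$ be the numbers $1$ and $\ell_t(T)^\beta$ in increasing order, and let $\psi(z):=m\{\ell_t^\beta>z\}$. For trivial $\Gamma$, the substitution $y=z^{1-p}$ in~\eqref{eq:Lorentz} gives
\[
 \Lambda_t^\Gamma(\ell_t)=(uM)^{1-p}+\int_u^v\psi(z)^{1-p}(1-p)z^{-p}\,dz,\qquad
 \|\ell_t\|_t^\beta=uM+\int_u^v\psi(z)\,dz .
\]
Apply~\eqref{eq:Holder} on the union of a unit atom and the interval $(u,v)$, with $g=1$ on the atom and $g(z)=(1-p)z^{-p}$ on $(u,v)$. Together with Theorem~\ref{th:main}, this yields $\rho_t\leq1+a_p\log(v/u)$.

Equality holds in~\eqref{eq:Holder} if $\psi(z)=a_puM/z$ on $(u,v)$. This $\psi$ belongs to a continuous monotone function which equals $u$ on an interval of mass $(1-a_p)M$ and $v$ on an interval of mass $a_puM/v$. For $t=0$ such a function exists once $r<\min(1-a_p,a_pu/v)$. Theorem~\ref{th:range} then shows the sharpness.

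(ii) Let $\zeta$ be uniformly distributed between $1$ and $\Gamma$, so that
\[
 C_p(\Gamma)=E[\zeta^{-1}]\,E[\zeta^{-p}]^{-1/p}.
\]
Set $y(s):=1+(\Gamma-1)\,m[s,T]/M$. By~\eqref{eq:lambda}, the density $g=d\lambda_t^\Gamma/dm$ is
\[
 g(s)=(M\bar y(s))^{-p}/E[\zeta^{-p}].
\]
Here $\bar y=y$ on $[t,T)$, and $\bar y(T)^{-p}$ is the average of $z^{-p}$ over the interval between $1$ and $y(T)$. Theorem~\ref{th:main} and~\eqref{eq:Holder} yield
\begin{equation}\label{eq:Cstar}
 \rho_t\leq C^*:=\int g^{1/p}\,dm=E[\zeta^{-p}]^{-1/p}\Big(\frac{\log(\Gamma/y(T))}{\Gamma-1}+\frac{m\{T\}}{M\,\bar y(T)}\Big).
\end{equation}
Since $-p>-1$, the inequality between power means shows that $1/\bar y(T)$ is at most the average of $1/z$ over the same interval. Thus $C^*\leq C_p(\Gamma)$.

For $t=0$, equality holds in~\eqref{eq:Holder} for
\begin{equation}\label{eq:fstar}
 f=(\Gamma/\bar y)^{1-p},
\end{equation}
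which is a right-continuous element of $\sT_0^\Gamma$. By Theorem~\ref{th:range}, $C^*$ is the exact supremum of $\rho_0$ under $\RG$. It tends to $C_p(\Gamma)$ as $r\to0$. If $p<0$ and $r$ is fixed, it tends to infinity as $\Gamma\downarrow0$.

(iii) For $\Gamma=\infty$, the density is $g(s)=(1-p)\,m[s,T]^{-p}$ for $s<T$, and $g(T)=m\{T\}^{-p}$. Hence $\int g^{1/p}\,dm=1+a_p\log(M/m\{T\})$. For $t=0$, equality holds in~\eqref{eq:Holder} for $f=(g/g(0))^{(1-p)/p}$, a right-continuous element of $\sT_0^\infty$. We conclude as before.
\end{proof}

As $\Gamma\to1$, one has $C_p(\Gamma)-1\sim\frac{1-p}{24}(\log\Gamma)^2$. So the complete-market rule is accurate to second order in $\log\Gamma$, uniformly over all models and horizons.

\begin{Example}
Let the relative risk aversion be $1-p=5$, and let $T=30$ and $D\equiv1$. Consider any It\^o process market whose market price of risk is bounded by $0.4$. Then $\RG$ holds with $\Gamma=e^{-0.384}$, and $C_p(\Gamma)<1.031$. By~\eqref{eq:kappa},
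\[
 \kappa_t^\circ\leq\hkappa_t\leq1.025\,\kappa_t^\circ .
\]
Comparison with the two extreme Black--Scholes models only shows that $1/\hkappa_0$ is between $25.5$ and $31$.
\end{Example}

\subsection{Bounded Market Price of Risk}

The extremal markets have short periods of very good opportunities. For long horizons this feature is not needed to produce the logarithm.

\begin{Prop}\label{pr:sharpe}
Let $D\equiv1$ and $\theta>0$. The supremum of $\rho_0$ over all continuous markets with $d\chi_t\leq\theta^2\,dt$ is asymptotic to $a_p\log T$ as $T\to\infty$.
\end{Prop}

\begin{proof}
Let $b:=|q|\theta^2/2$. For $p>0$ the upper bound is Theorem~\ref{th:cost}(iii). Let $p<0$ and $T>1$. The density process of the minimal martingale measure and Proposition~\ref{pr:known}(iii) give $e^{-bs}\leq\ell_0(s)\leq1$. Since $\lambda_0^0[0,1]=1$, it follows that $\int_0^1\ell_0\,d\lambda_0^0\geq e^{-b}\int_0^1\ell_0\,ds$. On $(1,T]$ we have $d\lambda_0^0/dm\geq(1-p)s^{-p}$. Theorem~\ref{th:main} and~\eqref{eq:Holder} therefore yield
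\[
 \rho_0\leq e^{-b/p}+a_p(\log T+1/T).
\]

For the lower bound, let $p$ have either sign. Choose $\Gamma$ such that $\max(\Gamma,1/\Gamma)=T/(\log T)^2$, and let $f$ be as in~\eqref{eq:fstar}. Let $\sigma$ take values in $(0,T]\cup\{\infty\}$ with $P[\sigma\leq s]=(f(s)-1)/(K-1)$. The process $A:=1+(K-1)1_{[\sigma,T]}$ satisfies $EA=f$ and $E\|A\|_0=\Lambda_0^\Gamma(f)$.

Let $A'$ equal $1$ until $\sigma+1$, then move towards $K$ at the exponential rate $b$, and stay at $K$ once it is reached. Lemma~\ref{le:model}, applied to $A'$ with $\eps=1$, gives a continuous market with $d\chi\leq\theta^2dt$. As $\ip A'\leq\ip A$, its term structure satisfies $\|\ell_0\|_0^{1/p}\leq\|f\|_0^{1/p}$.

The paths of $A$ and $A'$ differ on a set of $m$-measure $O(\log T)$. Hence $\|A\|_0^\beta$ and $\|A'\|_1^\beta$ differ by $O(\max(1,\Gamma)\log T)$, whereas $\|A\|_0^\beta\geq\min(1,\Gamma)\,T$. By the choice of $\Gamma$, their ratio tends to one uniformly, and both tend to infinity. Now~\eqref{eq:modelL} shows $L_0\sim\Lambda_0^\Gamma(f)$, so that $\rho_0\geq(1+o(1))\,C^*$.

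Finally, in~\eqref{eq:Cstar} we have $y(T)\to1$ and $|\log\Gamma|\sim\log T$. Moreover, $E[\zeta^{-p}]^{-1/p}/|\Gamma-1|\to a_p$. Thus $C^*\geq(1+o(1))\,a_p\log T$.
\end{proof}

For logarithmic utility, separate accounts cost nothing, because one portfolio is optimal for all horizons. Yet $a_p\to1/e$ as $p\to0$. We have not determined the exact range of $L_0$ under a bound on the market price of risk.

\subsection{Infinite Horizon}

Let $p\in(0,1)$ and $\delta>0$. Consider a market on $[0,\infty)$ which satisfies the standing assumptions on each finite horizon. Let $L^\infty$ be the supremum of $E\int_0^\infty e^{-\delta s}c_s^p\,ds$ over all plans with initial capital one and positive wealth. For factor models with finitely many states, finiteness of $L^\infty$ is characterized in~\cite{GHH}. We determine how far it is decided by the term structure in general.

\begin{Prop}
We have
\[
 \Big(\int_0^\infty\big(e^{-\delta s}\ell_0(s)\big)^\beta ds\Big)^{1-p}\leq L^\infty\leq\delta(\beta\delta)^{p-1}\int_0^\infty e^{-\delta s}\ell_0(s)\,ds .
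\]
Let $f$ be finite, nondecreasing and right-continuous with $f(0)=1$. Then $L^\infty<\infty$ in \emph{every} market with $\ell_0=f$ if and only if $e^{-\delta s}f(s)$ is in $L^1(ds)$. It is finite in \emph{some} such market if and only if $e^{-\delta s}f(s)$ is in $L^\beta(ds)$.
\end{Prop}

\begin{proof}
Take $D_s=e^{-\delta s}$ for $s<T$ and $D_T^\beta=\int_T^\infty e^{-\beta\delta s}ds$. By~\eqref{eq:Jensen}, the corresponding $L_0$ is the value for an agent who stops trading at $T$. It increases to $L^\infty$ as $T\to\infty$, by monotone convergence. Since $m[s,T]^{1-p}=(\beta\delta)^{p-1}e^{-\delta s}$, Theorem~\ref{th:main} gives the stated bounds for $L_0$, with $\ell_0(s\wedge T)$ in place of $\ell_0(s)$. Let $T\to\infty$.

The construction in Lemma~\ref{le:model} is consistent as $T$ varies. With $A=f$, it attains the lower bound. It remains to find a market with $L^\infty=\infty$ when the upper bound is infinite. Let $P[J=j]=2^{-j}$ for $j\geq1$, take $\eps=1$, and set
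\[
 A_s:=f(s\wedge1)+2^J\big(f((s\vee J)\wedge(J+1))-f(J)\big).
\]
This process is bounded on each finite horizon and has mean $f$. For $s\geq J+1$ it is at least $2^J(f(J+1)-f(J))$. Hence~\eqref{eq:modelL} gives
\[
 L^\infty\geq(\beta\delta)^{p-1}\sum_{j\geq1}e^{-\delta(j+1)}\big(f(j+1)-f(j)\big).
\]
The series diverges if $\int_0^\infty e^{-\delta s}f(s)\,ds=\infty$.
\end{proof}

\section{On the Dual Problem}\label{se:dual}

The dual problem for the horizon $s$ is to minimize $E[U^*(Y_s)]$ over $\sY$, where $U^*(y)=-\frac1qy^q$. In an incomplete market its solution generally depends on $s$. By monotonicity in $s$, the solution for $T$ is optimal for all earlier horizons up to the scaling factor $\ell_0(T)^{1/p}$. The first two bounds of Theorem~\ref{th:cost} do not involve $D$, and this allows us to replace that factor by one of logarithmic size.

\begin{Thm}\label{th:dual}
Let $C=1+a_p|\log\ell_0(T)^\beta|$, or let $C=C_p(\Gamma)$ if $\RG$ holds with nontrivial $\Gamma$. Then there exists $Y\in\sY$ such that
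\[
 E[U^*(CY_s)]\leq\min_{Y'\in\sY}E[U^*(Y'_s)]\qquad\text{for all }s\in[0,T].
\]
No smaller constant works for all markets with the given value of $\ell_0(T)$, or with the given $\Gamma$, respectively.
\end{Thm}

\begin{proof}
By Proposition~\ref{pr:known}(iii), the assertion is that $h_Y\leq\varphi:=\ip C^{-q}\ell_0^\beta$. The same proposition and Theorem~\ref{th:cost} show that for every $D$,
\begin{equation}\label{eq:allD}
 \min_{Y\in\sY}\int h_Y\,dm=\ip\rho_0^{-q}\int\ell_0^\beta\,dm\leq\int\varphi\,dm .
\end{equation}
The minimizer lies in $\sY_0:=\{Y\in\sY:\,h_Y(T)<\infty\}$.

Fix $s_1<\dots<s_n=T$ and $\alpha_1,\dots,\alpha_n\geq0$. For small $\eps>0$, choose $D$ such that
\[
 m(ds)=\eps\mu^\circ(ds)+\sum_{i<n}\frac{\alpha_i}\eps1_{[s_i,s_i+\eps)}\,ds+\alpha_n\delta_T(ds).
\]
Each $h_Y$ is nondecreasing and at least $-1/|p|$, and $\varphi$ is bounded and right-continuous (Lemma~\ref{le:rc}). Letting $\eps\to0$ in~\eqref{eq:allD}, we obtain
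\[
 \inf_{Y\in\sY_0}\sum_i\alpha_ih_Y(s_i)\leq\sum_i\alpha_i\varphi(s_i).
\]
The set of vectors which dominate $(h_Y(s_i))_{i\leq n}$ for some $Y\in\sY_0$ is convex and stable under increasing the coordinates. By the separation theorem, its closure contains $(\varphi(s_i))_{i\leq n}$.

Now exhaust a countable dense set containing $T$ by finite sets. We obtain $Y^n\in\sY$ with $\limsup_nh_{Y^n}\leq\varphi$ on that dense set, and Lemma~\ref{le:compact} provides $Y$.

Conversely, suppose that some $Y$ works with a constant $C'$. Then the equality in~\eqref{eq:allD} gives $\rho_0\leq C'$ for every $D$. We may choose $D$ with $m\{T\}/m[0,T]$ arbitrarily small, so the sharpness follows from Theorem~\ref{th:cost}.
\end{proof}

\appendix
\section{Two Facts about the Dual Domain}

The first argument is the one used by Larsen and Yu~\cite[Theorem~3.5]{LY} in Brownian models.

\begin{Lemma}\label{le:rc}
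The quantity $h_Y(s)$ is convex in $Y$, nondecreasing in $s$, and at least $-1/|p|$. The function $\ell_0$ is right-continuous.
\end{Lemma}

\begin{proof}
The function $y\mapsto\ip y^q$ is convex and decreasing, and each $Y\in\sY$ is a supermartingale with $Y_0\leq1$. This gives the first statement. If $h_Y(T)<\infty$, then $\ip Y^q$ is a c\`adl\`ag submartingale, so $h_Y$ is right-continuous.

Let $\widehat Y$ be the minimizer for the horizon $T$. For any $Y\in\sY$, the mixture $Y'=(1-\eps)Y+\eps\widehat Y$ satisfies $h_{Y'}(T)<\infty$ and $h_{Y'}\leq(1-\eps)^qh_Y$. By Proposition~\ref{pr:known}(iii), $\ip\ell_0^\beta$ is therefore an infimum of nondecreasing right-continuous functions. Such an infimum is right-continuous.
\end{proof}

The second is the usual Fatou compactness, as in F\"ollmer and Kramkov~\cite[Lemma~5.2]{FK}.

\begin{Lemma}\label{le:compact}
Let $\varphi$ be finite and right-continuous, and let $\mathbb T\subseteq[0,T]$ be countable and dense with $T\in\mathbb T$. If $Y^n\in\sY$ satisfy $\limsup_nh_{Y^n}\leq\varphi$ on $\mathbb T$, then some $Y\in\sY$ satisfies $h_Y\leq\varphi$ on $[0,T]$.
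\end{Lemma}

\begin{proof}
By Koml\'os' lemma and a diagonal argument, there are forward convex combinations of $(Y^n)$ which converge a.s.\ at each $s\in\mathbb T$, say to $\widetilde Y_s$. By Fatou's lemma, $\widetilde YV$ is a supermartingale on $\mathbb T$ with expectation at most one, for each $V\in\sV$. Hence the right limits of $\widetilde Y$, together with $Y_T:=\widetilde Y_T$, define an element $Y$ of $\sY$.

The bound by $\varphi$ passes to the convex combinations by Lemma~\ref{le:rc}. It passes through both limits by Fatou's lemma if $q<0$. If $q\in(0,1)$, it does so because the $q$th powers of an $L^1$-bounded family are uniformly integrable.
\end{proof}

\end{document}
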